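# When Can Momentum and Proximal Devices Share a Network? Critical Step Sizes for Serverless Semi-Decentralized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether local optimizers that are safe separately remain safe together in serverless semi-decentralized federated learning (SSD-FL). They need not. For every sufficiently small learning rate, we construct a network of strongly convex quadratics on which SSD-FL, started at the global minimizer, diverges. The same network converges once either its momentum or its proximal terms are switched off. We then determine the largest step size that is safe on all networks. It depends on the momentum $\rho$, the weight $w$ that a momentum device gives its own model, and the condition number $\kappa$. Put $p=1$ for smooth strongly convex losses and $p=2$ for quadratics. Relative to smoothness, the critical step size is $\Theta(1)$ if $\rho^p<w$ and $\Theta(1/\log\kappa)$ if $\rho^p=w$. If $\rho^p>w$, it is $\kappa^{1-\log w/(p\log\rho)}$ up to logarithmic factors. Finally, we give two cluster formation rules, each of which removes the dependence on $\kappa$.

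## I. Introduction

In server-based federated learning (FL), each device trains alone between aggregations. If every local optimizer is a Euclidean contraction, so is the whole round. SSD-FL, proposed by Wang, Chiang and Poor [1], has a different structure. Devices running SGD, proximal SGD or SGD with momentum average within clusters *while* they train, and then average over the full graph. The optimizers thus interact before their memory is reset.

This raises a compatibility problem, as in the following settings:

- **Open device fleets** admit members that choose their own optimizers. The operator needs a learning rate that stays valid as the network grows.
- **Reclustered sensor networks** change their partition as links change. The operator needs to know which regroupings preserve stability.

We therefore ask which step sizes make a mixture of these optimizers converge on every network and every clustering.

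The answer comes from a conflict between two norms. Momentum contracts the Euclidean norm of the stacked models, but it can enlarge the largest individual model. Unequal proximal terms contract the maximum norm, but they can enlarge the Euclidean norm. We show that a network can chain these two effects into an unstable loop, and we determine when.

### A. Outline and Summary of Contributions

Sec. II discusses earlier work and Sec. III fixes the model. Sec. IV determines the critical step size, Sec. V derives clustering rules, and Sec. VI evaluates the formulas. Proofs are in the appendices. Our contributions are:

- **Divergence caused by mixing optimizers:** Any mismatch of proximal parameters can turn the overshoot of a momentum device into exponential divergence, although all mixing matrices are symmetric, doubly stochastic and positive definite (Theorem 1).
- **A phase transition for the step size:** We find the exact threshold and the exact exponent of $\kappa$, for general strongly convex losses and for quadratics (Theorem 2).
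- **Stable cluster formation:** It suffices to equalize proximal parameters within clusters, or to raise the self-weights of momentum devices (Theorem 3 and Corollary 2).

## II. Related Work

### A. Heterogeneous optimizers in FL

Wang et al. [2] showed that unequal local solvers reweight the objective of server-based FL. The analysis of SSD-FL in [1] bounds gradients of an effective loss over each cycle, assuming uniformly bounded gradients. That assumption excludes the strongly convex losses considered here, so our examples do not contradict its theorems.

The closest results on compatibility are sufficient conditions. Jane-Soneira et al. [3] give local passivity requirements under which different continuous-time optimizers interoperate. Karakai et al. [4] certify heterogeneous algorithms on a given network through quadratic storage functions. Our Theorem 3 and Appendix B.2 use this dissipativity method. What we add is a converse, which shows that our local conditions are also necessary, up to logarithmic factors.

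### B. Step sizes and stability in decentralized FL

Decentralized gradient descent with positive definite weights is stable for $\eta\le1/\gamma$ on convex $\gamma$-smooth losses, whatever the graph [5]. Guarantees with momentum typically restrict the parameters through the network's mixing rate, and are not claimed to be necessary [6]–[8]. The divergence examples of [9] use non-Lipschitz gradients. The heavy-ball cycle of [10], from which we borrow the use of piecewise quadratics, needs a large step. We know of no earlier threshold between momentum and self-weight, or matching bounds for a mixture of optimizers.

Our construction draws on three further ideas. A proximal device behaves like a stubborn agent in the concatenated Friedkin–Johnsen model, where stubbornness confers influence [11]. Alternating two driftless dynamics can produce a drift, as in Parrondo's paradox [12]. Converse small-gain theorems destabilize a system by feeding its worst-case input back to it [13]. Here the feedback must itself be an admissible SSD-FL network, which is the main difficulty.

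## III. System Model

### A. Network model

A connected graph on $N$ devices is partitioned into connected clusters. The off-diagonal entries of the matrix $A$ are positive exactly on the edges. Those of $\tilde A=[\tilde a_{ij}]$ are positive exactly on the intra-cluster edges. We call $w_i=\tilde a_{ii}$ the *self-weight* of device $i$.

### B. ML model training mechanisms

Device $i$ has a loss $L_i:\mathbb R^d\to\mathbb R$, a momentum $\rho_i\in[0,1)$ and a proximal parameter $\mu_i\ge0$. At most one of $\rho_i,\mu_i$ is nonzero. We use the updates of [1] with exact gradients. A cycle begins with $\tau_a\ge1$ intra-cluster steps

$$\theta_i^{q+1}=\sum_j\tilde a_{ij}\theta_j^q-\eta\sum_{t=0}^q\rho_i^{q-t}\nabla L_i(\theta_i^t)-\eta\mu_i(\theta_i^q-\theta_i^0),\tag{1}$$

where $0^0=1$. It ends with $\tau_r\ge1$ inter-cluster steps $\theta\leftarrow A\theta$. The index $q$ restarts in each cycle.

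SSD-FL *converges* if the states at the starts of cycles converge from every initialization. As usual with constant steps, the limit may be biased. We write $\|\cdot\|$ for the Euclidean norm and $\|\theta\|_\infty=\max_i\|\theta_i\|$.

### C. Theoretical background

**Assumption 1** (Losses). Each $L_i$ is $(\gamma/\kappa)$-strongly convex and $\gamma_i$-smooth, with $\gamma_i\le\gamma$.

**Assumption 2** (Mixing matrices). As in [1], $A$ and $\tilde A$ are symmetric, doubly stochastic and positive definite.

**Assumption 3** (Devices without momentum). If $\rho_i=0$, then $\eta(\gamma_i+\mu_i)\le w_i$.

Class $p=1$ contains all losses satisfying Assumption 1, and class $p=2$ contains the quadratic ones. We set

$$\epsilon=\eta\gamma,\qquad h=\epsilon/\kappa,\qquad \nu_i=\eta\mu_i .$$

Fix $\rho,w\in(0,1)$. A *$(\rho,w)$-instance* satisfies Assumptions 1–3 and has $\rho_i=\rho$ and $w_i=w$ at every momentum device. Its graph, clusters, dimension and periods are arbitrary.

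The *critical step size* $\epsilon_p^*(\kappa)$ is the supremum of those $\bar\epsilon\le w$ for which every $(\rho,w)$-instance of class $p$, with condition number $\kappa$ and $\eta\gamma\le\bar\epsilon$, converges. We also define

$$\Lambda_J=\sum_{j=0}^J(\rho^p/w)^j,\qquad \beta_p=\frac{\log w}{p\log\rho}-1 .$$

Unless stated otherwise, positive constants $c,C$ and those implied by $O(\cdot)$ and $\asymp$ depend only on $\rho,w$.

## IV. Theoretical Results

We first decide when a single device can overshoot its inputs. We then show that such an overshoot can destabilize a network.

### A. Local gain properties

For any $a,b$ we have $\eta(\nabla L_i(a)-\nabla L_i(b))=E(a-b)$ for some symmetric $E$ with $hI\preceq E\preceq\eta\gamma_iI$. To see this, average the Hessian of a mollification of $L_i$ along the segment and pass to a limit. Hence the difference of two runs of (1) obeys, at one device,

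$$x^{q+1}=wx^q+(1-w)y^q-\sum_{t=0}^q\rho^{q-t}E_tx^t-\nu(x^q-x^0).\tag{2}$$

Here $y^q$ is a convex combination of the neighbors' differences. In class $2$, the matrix $E_t$ does not depend on $t$.

Call the device *damped* if $\|x^\tau\|<1$ for all $\tau\ge1$, all admissible $E_t$, and all $x^0,y^0,y^1,\dots$ in the closed unit ball.

**Proposition 1** (Damped Networks). *Under Assumptions 1–3, devices without momentum are damped. If all devices are damped, SSD-FL converges geometrically.*

*Proof.* See Appendix A.

**Lemma 1** (Damping of Momentum). *Let $\bar\epsilon_1=2(\sqrt w-\sqrt\rho)^2$ and $\bar\epsilon_2=2\sqrt w(\sqrt w-\rho)$. A momentum device of class $p$ is damped in each of these cases:*

1. *$\rho^p<w$ and $\eta\gamma_i<\bar\epsilon_p$ (here $w=1$ is allowed);*
2. *$\rho^p=w$, $\kappa\ge2$ and $\epsilon\le c/\log\kappa$;*
3. *$\rho^p>w$ and $\epsilon\le c\kappa^{-\beta_p}$.*

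*Proof.* See Appendix B.

For the converse, consider a loss $L$ on $\mathbb R^2$ whose gradient is positively homogeneous of degree one. Run (2) with $\nu=0$ and with $\eta\nabla L(x^t)$ in place of $E_tx^t$. We say that $L$ *amplifies by $1+\chi$ in $\tau$ steps* if some inputs in the unit ball give $\|x^\tau\|\ge1+\chi$.

**Lemma 2** (Amplification). *Let $\rho^p\ge w$. Put $\chi_\tau=w^\tau$ if $\rho^p>w$, and $\chi_\tau=w^{3\tau}$ otherwise. For all large $\tau$ there is $\epsilon_\tau\asymp1/\Lambda_\tau$ with the following property. For each $0<h\le c\chi_\tau$, some $L$ amplifies by $1+\chi_\tau$ in $\tau$ steps, with $\eta L$ being $\epsilon_\tau$-smooth and $h$-strongly convex. If $p=2$, this $L$ is quadratic.*

*Proof.* See Appendix C.

The thresholds have a simple explanation. Averaging erases a device's initial model at rate $w^\tau$, while momentum remembers its initial gradient at rate $\rho^\tau$. For a general loss, this stale gradient can push the model directly outward. For a quadratic, the effective push is sideways, so it enters the norm at second order, as $\rho^{2\tau}$.

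### B. SSD-FL divergence and the critical step size

An overshoot alone is harmless, since symmetric averaging dilutes it. To repeat it, the network must copy the model of a few devices onto many. Proximal terms make this possible.

We describe networks by *nodes*, where node $i$ stands for a number of identical devices proportional to its rational *mass* $m_i$. We say that *$i$ reads $j$ with weight $s$* if the mixing matrix $T$ has $T_{ij}=s$ and back weight $T_{ji}=sm_i/m_j$. Diagonal entries make the rows sum to one. Appendix E converts nodes into devices.

Fix $0\le\nu_-<\nu_+\le1/2$. Put $\Delta=(\nu_+-\nu_-)/4$ and fix a rational $\lambda\in(1,1+\Delta/2)$. A *relay* is a path of nodes $1,\dots,2\ell$, with tail $1$ and head $2\ell$, built as follows.

- Its clusters are the pairs $\{2k-1,2k\}$. Both nodes of pair $k$ have the same mass, proportional to $\lambda^{-k}$, and read each other with weight $1/4$.
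- Odd nodes have $\nu_i=\nu_-$ and even nodes have $\nu_i=\nu_+$.
- In its inter-cluster matrix $A_0$, node $2k+1$ reads node $2k$ with weight $1/4$.

Let $\Phi$ be the relay's intra-cluster map over $\tau_a\ge2$ steps with zero losses.

**Lemma 3** (Proximal Ratchet). *The matrix $\Phi$ is row stochastic. There is a probability vector $\pi$ with $\pi^T\Phi=\pi^TA_0=\pi^T$ and $\pi_{2\ell}\ge c$. There is also a seminorm $|y|=\sum_{i<2\ell}V_i|y_{i+1}-y_i|$, with $1\le V_i\le3\ell$, such that*

$$|A_0y|\le|y|,\qquad |A_0\Phi y|\le(1-c/\ell)|y| .$$

*Here $c>0$ depends only on $\nu_\pm$ and $\lambda$.*

*Proof.* See Appendix D.

The head thus has a constant share of the influence and an exponentially small share of the devices.

**Theorem 1** (Amplification Implies Divergence). *Fix $\rho,w,\nu_\pm,\tau_r$ and $K>0$. There are $c,C>0$, depending only on these, such that the following holds. Let $L$ amplify by $1+\chi$ in $\tau$ steps, where $0<\chi\le1$. Let $\eta L$ be $\epsilon$-smooth and $h$-strongly convex, where $h\le1/2$ and*

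$$\epsilon\tau\le K,\qquad h\,\big(\tau\log(1/h)\big)^4\le c\chi.\tag{3}$$

*Then there is a $(\rho,w)$-instance with $\eta\gamma=\epsilon$, $\kappa=\epsilon/h$, $\tau_a=\tau+1$ and $N\le h^{-C\tau}$ in which:*

1. *momentum devices hold rotated or reflected copies of $L$, and all other losses are quadratic with Hessian $(h/\eta)I$;*
2. *proximal terms occur only in relay clusters;*
3. *if all devices start at the minimizer of $\sum_iL_i$, the models grow exponentially.*

*Proof.* See Appendix E.

Combining these statements gives our main result.

**Theorem 2** (Critical Step Size). *Let $\rho,w\in(0,1)$ and $p\in\{1,2\}$.*

1. *If $\rho^p<w$, then $\epsilon_p^*(\kappa)\ge\min\{w,\bar\epsilon_p\}$ for every $\kappa$.*
2. *If $\rho^p=w$, then $\epsilon_p^*(\kappa)\asymp1/\log\kappa$ for large $\kappa$.*
3. *If $\rho^p>w$, then for large $\kappa$,*
$$c\,\kappa^{-\beta_p}\le\epsilon_p^*(\kappa)\le C\,\kappa^{-\beta_p}(\log\kappa)^{9\beta_p}.$$

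*The upper bounds already hold for $d=2$, any fixed $\tau_r$ and any fixed $\nu_-<\nu_+$ in $[0,1/2]$, with constants depending on these choices.*

*Proof.* See Appendix F.

## V. Cluster Formation

### A. Proximal criterion

The clustering score of [1] adds up differences in optimizer type, momentum and proximal parameter. For stability, these differences play unequal roles.

**Theorem 3** (Proximally Uniform Clusters). *Let Assumptions 1 and 2 hold, and let $\mu_i$ be constant on each cluster. Suppose $\eta\gamma_i\le(1-\rho_i)^3/8$ when $\mu_i=0$, and $\eta(\gamma_i+\mu_i)\le w_i$ when $\mu_i>0$. Then each cycle multiplies squared Euclidean distances by at most $1-h/4$.*

*Proof.* See Appendix G.

So different momenta can share a cluster, at a step size independent of $\kappa$. In contrast, no positive tolerance on proximal parameters is safe.

**Corollary 1** (No Safe Learning Rate). *Fix $\rho^2\ge w$, $\gamma>0$, $0\le\mu_-<\mu_+$ and $\tau_r$. For every $0<\eta\le1/(2\mu_+)$, some $(\rho,w)$-instance with $\gamma$-smooth quadratic losses and $\mu_i\in\{0,\mu_-,\mu_+\}$ diverges from the global minimizer. It converges if all $\rho_i$ are set to zero, and also if all $\mu_i$ are set to zero.*

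*Proof.* In Lemma 2, take $\tau$ with $\epsilon_\tau\le\min\{\eta\gamma,w,(1-\rho)^3/8\}$. Take $h$ small and apply Theorem 1 with $\nu_\pm=\eta\mu_\pm$. The two modified instances converge by Proposition 1 and Theorem 3, respectively. ∎

In this example no cluster contains both a momentum device and a proximal device. Merely separating those two types is therefore not enough.

### B. Self-weight criterion

If the clusters cannot be changed, their weights can.

**Corollary 2** (Reweighting). *Under Assumptions 1 and 2, multiply each off-diagonal $\tilde a_{ij}$ by $\frac12\min\{1-\rho_i,1-\rho_j\}$ and move the removed weight to the diagonal. Then SSD-FL converges whenever $\eta(\gamma_i+\mu_i)\le(1-\rho_i)^2/8$ for all $i$.*

*Proof.* The change adds a graph Laplacian to $\tilde A$, so Assumption 2 persists. Now $w_i\ge(1+\rho_i)/2$, which gives Assumption 3 and $\sqrt{w_i}-\sqrt{\rho_i}>(1-\rho_i)/4$. Apply Lemma 1(1) and Proposition 1. ∎

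## VI. Numerical Evaluation

This section evaluates the formulas above; we ran no training experiments. The table lists $(\beta_1,\beta_2)$, and a dash means that the critical step size does not decay with $\kappa$. The first two rows use the momenta of [1].

| | $w=1/4$ | $w=1/2$ | $w=3/4$ |
|---|---|---|---|
| $\rho=0.80$ | (5.21, 2.11) | (2.11, 0.55) | (0.29, –) |
| $\rho=0.85$ | (7.53, 3.27) | (3.27, 1.13) | (0.77, –) |
| $\rho=0.90$ | (12.16, 5.58) | (5.58, 2.29) | (1.73, 0.37) |

These exponents describe worst cases. The networks behind Theorem 2 have up to $\exp(O(\log^2\kappa))$ devices, use designed rather than Metropolis weights, and diverge slowly. They limit what a network-independent guarantee can promise. They do not predict divergence on the small graphs tested in [1].

## VII. Conclusion

Momentum and proximal devices can destabilize SSD-FL at step sizes where either type is safe without the other. The largest step size that is safe on all networks changes regime at $\rho=w$ for strongly convex losses and at $\rho^2=w$ for quadratics. Beyond these thresholds it decays with the exponent $\beta_p$. Three questions remain open: the logarithmic gap in Theorem 2(3), the exponent when $\eta\mu_i$ also tends to zero, and the case of Metropolis weights.

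## References

[1] S. Wang, M. Chiang, H. V. Poor, "Towards serverless semi-decentralized federated learning with heterogeneous optimizers," arXiv:2606.06687.

[2] J. Wang, Q. Liu, H. Liang, G. Joshi, H. V. Poor, "Tackling the objective inconsistency problem in heterogeneous federated optimization," arXiv:2007.07481.

[3] P. Jane-Soneira, C. Muller, F. Strehle, S. Hohmann, "Passivity-based local design conditions for global optimality in distributed convex optimization," arXiv:2503.09854.

[4] A. Karakai, J. Eising, A. Martinelli, F. Dörfler, "Convergence analysis of distributed optimization: A dissipativity framework," arXiv:2510.27645.

[5] K. Yuan, Q. Ling, W. Yin, "On the convergence of decentralized gradient descent," *SIAM J. Optim.* 26(3), 2016.

[6] R. Xin, U. A. Khan, "Distributed heavy-ball: A generalization and acceleration of first-order methods with gradient tracking," arXiv:1808.02942.

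[7] T. Lin, S. P. Karimireddy, S. U. Stich, M. Jaggi, "Quasi-global momentum: Accelerating decentralized deep learning on heterogeneous data," arXiv:2102.04761.

[8] D. Ghaderyan, S. Werner, "DPA: Decentralized primal averaging with quasi-global momentum for highly heterogeneous data," arXiv:2611.16871.

[9] M. Hong, S. Zeng, J. Zhang, H. Sun, "On the divergence of decentralized non-convex optimization," arXiv:2006.11662.

[10] L. Lessard, B. Recht, A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.* 26(1), 2016.

[11] L. Wang, G. Chen, C. Bernardo, Y. Hong, G. Shi, C. Altafini, "Social power games in concatenated opinion dynamics," *IEEE Trans. Autom. Control*, 2024.

[12] G. P. Harmer, D. Abbott, "Losing strategies can win by Parrondo's paradox," *Nature* 402, 1999.

[13] M. A. Dahleh, Y. Ohta, "A necessary and sufficient condition for robust BIBO stability," *Systems Control Lett.* 11, 1988.

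## Appendix A: Proof of Proposition 1

If $\rho=0$, then (2) reads

$$x^{q+1}=((w-\nu)I-E_q)x^q+(1-w)y^q+\nu x^0 .$$

By Assumption 3, the matrix has norm at most $w-\nu-h$. Induction gives $\|x^q\|\le1-h$ for $q\ge1$.

Now let all devices be damped, and start two runs at $\|\cdot\|_\infty$-distance $\delta$. By induction and the linearity of (2), their distance stays at most $\delta$. The admissible data in (2) form a compact set. So after $\tau_a$ steps the distance is at most $s\delta$, for some $s<1$ independent of the runs. Since $A$ is nonexpansive in $\|\cdot\|_\infty$, the cycle map is a contraction. ∎

## Appendix B: Proof of Lemma 1

Put $u^0=0$ and $u^{q+1}=\rho u^q+E_qx^q$, so that $x^{q+1}=wx^q+(1-w)y^q-u^{q+1}$.

### B.1 The case $p=1$, $\rho<w$

Let $s=\sqrt\rho/(\sqrt w-\sqrt\rho)$ and $z^q=x^q-su^q$. Then $x^{q+1}$ and $z^{q+1}$ are the values at $t=1$ and $t=1+s$ of

$$[(w-t\rho/s)I-tE_q]\,x^q+(t\rho/s)z^q+(1-w)y^q .$$

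For both values, $w/t-\rho/s\ge(\sqrt w-\sqrt\rho)^2>\eta\gamma_i/2$. So the bracket has norm less than $w-t\rho/s$. By induction, $x^q$ and $z^q$ lie in the open unit ball for $q\ge1$.

### B.2 The case $p=2$, $\rho^2<w$

Let $\|u\|_*^2=\langle u,E^{-1}u\rangle$ and $V^q=\|x^q\|^2+(\rho/\sqrt w)\|u^q\|_*^2$. Convexity gives

$$\|x^{q+1}\|^2\le w\|x^q-u^{q+1}/w\|^2+(1-w).$$

Since $x^q=E^{-1}(u^{q+1}-\rho u^q)$,

$$2\langle x^q,u^{q+1}\rangle\ge(2-\rho/\sqrt w)\|u^{q+1}\|_*^2-\rho\sqrt w\,\|u^q\|_*^2 .$$

Therefore

$$V^{q+1}\le wV^q+(1-w)-\Big[\frac2{\eta\gamma_i}\Big(1-\frac\rho{\sqrt w}\Big)-\frac1w\Big]\|u^{q+1}\|^2 .$$

The bracket is positive. Either $x^0=0$ or $u^1\ne0$, so $V^1<1$. Hence $V^q<1$ for all $q\ge1$.

### B.3 Preparations for $\rho^p\ge w$

From now on $\epsilon$ is below a small constant. Let $k_j=\sum_{l=0}^jw^{j-l}\rho^l$. Then

$$\rho k_j\le k_{j+1},\qquad k_j\le(j+1)\rho^j,\qquad \bar k:=\sum_jk_j=\frac1{(1-w)(1-\rho)} .$$

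Let $\bar x^q$ solve (2) with all $E_t=0$, and put $g^t=E_tx^t$. Then

$$x^q=\bar x^q-\sum_{t<q}k_{q-1-t}\,g^t.\tag{4}$$

Fix $\tau$. For $j<\tau$ set $a_j=y^{\tau-1-j}$ and $r_j=1-w$. Set $a_\tau=x^0$ and $r_\tau=1$. Then $\bar x^\tau=\sum_jr_jw^ja_j$ and $\sum_jr_jw^j=1$.

Fix a unit vector $v$. Let $\delta_j=\|a_j-v\|\le2$ and $D=\sum_jw^j\delta_j^2$. As $1-\langle v,a_j\rangle\ge\delta_j^2/2$,

$$1-\langle v,\bar x^\tau\rangle\ge\tfrac{1-w}2D.\tag{5}$$

It suffices to show $\langle v,x^\tau\rangle<1$.

### B.4 The case $p=1$, $\rho\ge w$

Assume inductively that $\|x^q\|\le1$ for $q<\tau$. If $\|x^{\tau-1}\|<1/2$, then $\|x^\tau\|\le1-w/2+\epsilon/(1-\rho)<1$. So suppose $\|x^{\tau-1}\|\ge1/2$.

For $j<\tau$, define

$$G_j=g^{\tau-1-j},\qquad P_j=\langle x^{\tau-1-j},G_j\rangle,\qquad b_j=\|\bar x^{\tau-1-j}-v\| .$$

Then $\|G_j\|^2\le\epsilon P_j$, $P_0\ge\epsilon/(4\kappa)$ and $b_j\le2$. By (4),

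$$\langle v,G_j\rangle\ge P_j-b_j\sqrt{\epsilon P_j}-\epsilon\sum_{l>j}k_{l-j-1}\sqrt{P_jP_l}.$$

Multiply by $k_j$ and sum. Since $k_j\le\rho^{j-l}k_l$ for $l>j$, the double sum is at most

$$\epsilon\sum_{j<l}k_{l-j-1}\rho^{-(l-j)/2}\sqrt{k_jP_j}\sqrt{k_lP_l}\le C\epsilon\sum_jk_jP_j\le\tfrac14\sum_jk_jP_j .$$

Also $b_j\sqrt{\epsilon P_j}\le P_j/4+\epsilon b_j^2$. With (4) and (5), this gives

$$1-\langle v,x^\tau\rangle\ge\tfrac{1-w}2D+\frac\epsilon{8\kappa}-\epsilon\sum_jk_jb_j^2 .$$

Next, $b_j\le\sum_{l>j}w^{l-j-1}\delta_l$. Young's convolution inequality, applied to $w^{j/2}b_j$, yields $\sum_jw^jb_j^2\le CD$. Since $k_j=w^j\Lambda_j$, for every $J$ we get

$$\sum_jk_jb_j^2\le C\Lambda_JD+4\sum_{j>J}k_j .$$

Take the least $J\ge0$ with $\sum_{j>J}k_j<1/(32\kappa)$. Then $\epsilon\le c/\Lambda_J$ suffices. If $\rho=w$, then $\Lambda_J=J+1=O(\log\kappa)$. If $\rho>w$, then $k_j\asymp\rho^j$, so $\rho^J\asymp1/\kappa$ and $\Lambda_J\asymp\kappa^{\beta_1}$.

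### B.5 The case $p=2$, $\rho^2\ge w$

Let $\phi_j(e)$ solve the scalar recursion (2) with $E=e$, $x^0=1$ and $y\equiv0$. By linearity,

$$x^\tau=\sum_jr_j\phi_j(E)a_j.\tag{6}$$

We have $\phi_0=1$, $\phi_1=w-e$ and $\phi_{j+1}=(w+\rho-e)\phi_j-w\rho\phi_{j-1}$. Since $\rho>w$, for small $e$ the solution is

$$\phi_j=(1+\vartheta)z_-^j-\vartheta z_+^j,\tag{7}$$

where

$$z_-=w+O(e),\quad z_+=\rho-\frac{\rho e}{\rho-w}+O(e^2),\quad \vartheta=\frac{\rho-z_+}{z_+-z_-}=\frac{\rho e}{(\rho-w)^2}+O(e^2).$$

In particular,

$$|\phi_j(e)-w^j|\le Ce\rho^j.\tag{8}$$

Let $\sigma_\tau(e)=\sum_jr_j\phi_j(e)$, the response to $x^0=1$ and $y\equiv1$. By (8) it is $1+O(e)$, uniformly in $\tau$. Substituting this into (4) gives

$$1-\sigma_\tau(e)=e(1+O(e))\sum_{j<\tau}k_j\ge e/2.\tag{9}$$

Put $P=\langle v,Ev\rangle\ge\epsilon/\kappa$. By (8), $\|(\phi_j(E)-w^jI)v\|\le C\rho^j\sqrt{\epsilon P}$. By (6),

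$$\bar x^\tau-x^\tau=(I-\sigma_\tau(E))v+\sum_jr_j(w^jI-\phi_j(E))(a_j-v).$$

Using (5), (9) and Cauchy–Schwarz, for every $J$ we obtain

$$\begin{aligned}1-\langle v,x^\tau\rangle&\ge\tfrac{1-w}2D+\tfrac P2-C\sqrt{\epsilon P}\sum_j\rho^j\delta_j\\&\ge\tfrac{1-w}2D+\tfrac P4-C\epsilon\Big(\sum_j\rho^j\delta_j\Big)^2\\&\ge\tfrac{1-w}2D+\frac\epsilon{4\kappa}-C\epsilon\,(\Lambda_JD+\rho^{2J}).\end{aligned}$$

Take the least $J\ge0$ with $C\rho^{2J}<1/(4\kappa)$. Again $\epsilon\le c/\Lambda_J$ suffices. Here $\Lambda_J=O(\log\kappa)$ if $\rho^2=w$, and $\Lambda_J\asymp\kappa^{\beta_2}$ otherwise. ∎

## Appendix C: Proof of Lemma 2

We keep the notation of Appendix B.

**Class 1.** Take $\epsilon=4w^\tau/k_{\tau-1}=4w/\Lambda_{\tau-1}$ and

$$\eta L(\theta)=\tfrac h2\|\theta\|^2+\tfrac{\epsilon-h}2\min\{\theta_1,0\}^2,$$

where $\theta_1$ is the first coordinate. On the first axis, let $x^0=-1$ and $y\equiv1$. For large $\tau$ we have $2\epsilon\bar k\le1$, so (4) gives $|x^q|\le2$ by induction. Thus $g^0=-\epsilon$, and $g^t\le2h$ for all $t$. Hence

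$$x^\tau\ge1-2w^\tau+\epsilon k_{\tau-1}-2h\bar k\ge1+w^\tau .$$

**Class 2.** Take $E=\operatorname{diag}(\epsilon,h)$ and $v=(s,\sqrt{1-s^2})$ with $0<s\le1/2$. Let $a_j$ be a unit vector along $\phi_j(E)v$. By (6) and (8), $\|x^\tau\|\ge G(s)-Ch$, where

$$G(s)=\sum_jr_j\sqrt{s^2\phi_j^2+(1-s^2)w^{2j}},\qquad\phi_j=\phi_j(\epsilon).$$

It remains to arrange $G(s)\ge1+2\chi_\tau$.

*Suppose $\rho^2>w$.* For $j<\tau$, bound the square root below by $s^2\phi_j+(1-s^2)w^j$. For $j=\tau$, bound it below by $s|\phi_\tau|$. By (9),

$$G(s)\ge1-C\epsilon s^2-w^\tau+\tfrac s2|\phi_\tau| .$$

If $\epsilon\tau\le1$, then (7) gives $|\phi_\tau|\ge c\epsilon\rho^\tau-Cw^\tau$. Taking $s$ to be a small constant times $\rho^\tau$ yields

$$G(s)\ge1+c'\epsilon\rho^{2\tau}-C'w^\tau .$$

Choose $\epsilon=(C'+2)(w/\rho^2)^\tau/c'$, which satisfies $\epsilon\tau\le1$ for large $\tau$.

*Suppose $\rho^2=w$.* Let $\epsilon=K/\tau$ with $K$ fixed, and let $\tau\to\infty$. Put $\psi_j=\phi_j-w^j$ and

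$$S=\sum_jr_j\phi_j^2w^{-j}=1+2(\sigma_\tau-1)+\sum_jr_j\psi_j^2\rho^{-2j}.$$

By (7), $\psi_j\rho^{-j}=-\vartheta(z_+/\rho)^j+O(\epsilon\zeta^j)$ for a constant $\zeta<1$. Summing the geometric series and using (9),

$$\frac{S-1}\epsilon\to\frac1{(1-\rho)^2}\Big[\frac{1+\rho}{2\rho}\Big(1-\exp\frac{-2K}{\rho-w}\Big)-\frac2{1+\rho}\Big].$$

Since $(1+\rho)^2>4\rho$, we can fix $K$ so that this limit is positive. Then $S\ge1+c/\tau$ for large $\tau$.

Write $G(s)=\sum_jr_jw^j\sqrt{1+t_j}$ with $t_j=s^2(\phi_j^2w^{-2j}-1)$. By (8), $|t_j|\le Cs^2w^{-\tau}$. The inequality $\sqrt{1+t}\ge1+t/2-t^2/2$, valid for $t\ge-1$, gives

$$G(s)\ge1+cs^2/\tau-Cs^4w^{-2\tau}.$$

Take $s^2$ to be a small constant times $w^{2\tau}/\tau$. Then $G(s)\ge1+c'w^{2\tau}/\tau^2\ge1+2w^{3\tau}$ for large $\tau$. ∎

## Appendix D: Proof of Lemma 3

**One pair.** Start a pair at $(0,1)$ and write its state at time $t$ as $(f_t,1-b_t)$. With $s_t=1-f_t-b_t$,

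$$f_{t+1}=(1-\nu_-)f_t+\tfrac{s_t}4,\quad b_{t+1}=(1-\nu_+)b_t+\tfrac{s_t}4,\quad s_{t+1}=\tfrac{s_t}2+\nu_-f_t+\nu_+b_t .$$

All three are positive for $t\ge1$. Moreover,

$$f_{t+1}-b_{t+1}=(1-\nu_+)(f_t-b_t)+4\Delta f_t .$$

So $f_t\ge b_t$, and therefore $f_{t+1}\ge f_t/2+(1-2f_t)/4=1/4$. At time $\tau_a\ge2$ the values $f,b$ thus satisfy $f-b\ge\Delta$. Constant states are fixed, so $\Phi$ acts on each pair by

$$\begin{pmatrix}1-f&f\\b&1-b\end{pmatrix}.$$

**The vector $\pi$.** Put $r=f/b\ge1+\Delta$ and $\pi_i\propto\lambda^{-\lceil i/2\rceil}r^{\lfloor i/2\rfloor}$. This vector satisfies detailed balance for both $\Phi$ and $A_0$. We have $\pi_{2k-1}\le\pi_{2k}$, and $\pi_{2k+2}/\pi_{2k}=r/\lambda$ is bounded away from $1$ from above. Hence $\pi_{2\ell}\ge c$.

**The seminorm.** Consider the increments $y_{i+1}-y_i$.

- The map $\Phi$ moves a fraction $f$ of each odd-indexed increment down one index and a fraction $b$ up one index.
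- The map $A_0$ does the same to even-indexed increments, with fractions $1/(4\lambda)$ down and $1/4$ up.

Everything else stays in place, and whatever reaches index $0$ or $2\ell$ is discarded.

Put $V_0=0$, $V_{2k-1}=V_{2k-2}+1$ and $V_{2k}=V_{2k-1}+1+\Delta/2$. Under $\Phi$, the weight of an odd unit increment changes by at most $-f+(1+\Delta/2)b\le-\Delta/2$. Under $A_0$, that of an even unit increment changes by at most $\frac14\big(1-(1+\Delta/2)/\lambda\big)<0$.

So neither map increases any weight, and $A_0\Phi$ lowers each by a constant. Both inequalities now follow from the triangle inequality and $V_i\le3\ell$. ∎

## Appendix E: Proof of Theorem 1

Constants here depend on $\rho,w,\nu_\pm,\tau_r,K$. By (3), $h$ is as small as we wish and $\tau\le1/h$. Put $n=\lceil h^{-3}\rceil$. By homogeneity, we may shrink the amplifying inputs so that $x^\tau=(1+\chi)v$ for a unit vector $v$.

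**Step 1: From nodes to devices.** Scale the masses to integers and replace node $i$ by $m_i$ identical devices. Give each self-weight $T_{ii}$. For $j\ne i$, join it to each device of node $j$ with weight $T_{ij}/m_j$.

The resulting matrix is symmetric and doubly stochastic, and it acts as $T$ on states that are constant on nodes. Its eigenvalues are among those of $T$ and the numbers $T_{ii}$. It is therefore positive definite whenever the matrix $\hat T=[\sqrt{T_{ij}T_{ji}}]$, which is similar to $T$, is positive definite.

**Step 2: The amplifying cluster.** Take nodes $0,\dots,\tau+1$, where node $j$ has mass $n^j$. Node $1$ uses momentum and the loss $L$. The others use SGD with $\eta L_j(\theta)=\frac h2\|\theta\|^2$.

For $j\le\tau$ with $j\ne1$, node $j$ reads node $j+1$ with weight $1-2h$. Node $1$ reads node $2$ with the weight that makes its self-weight $w$. All diagonal entries are at least $h$, and each row of $\hat T$ has off-diagonal sum at most $2h^{3/2}$. So $\hat T$ is positive definite and Assumption 3 holds.

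Let $\Psi$ be the map given by $\tau+1$ intra-cluster steps. It is positively homogeneous. In one step, the running maximum of the distance between two runs grows by a factor at most $1+\epsilon/(1-\rho)$. As $\epsilon\tau\le K$, the map $\Psi$ is $O(1)$-Lipschitz in $\|\cdot\|_\infty$.

Up to $O(h)$ times the largest model per step, node $1$ follows (2) with input from node $2$, and every other node $j\le\tau$ copies node $j+1$. The same running-maximum estimate bounds the accumulated error. Hence the state

$$u=(u_0,\dots,u_{\tau+1})=(1-h)\,(v,x^0,y^0,\dots,y^{\tau-1})$$

satisfies

$$u_0=(1-h)v,\qquad\langle v,\Psi(u)_0\rangle=1+\chi+O(\tau h).\tag{10}$$

**Step 3: The network.** Let $\Xi$ be the vertex set of the regular $M$-gon on the unit circle that contains $v$, where $M=\lceil1/h\rceil$. Its inradius exceeds $1-h$. So $u_j=\sum_{\xi\in\Xi}P_{j\xi}\,\xi$ for some positive weights with $\sum_\xi P_{j\xi}=1$.

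Let $\Gamma$ be the symmetry group of $\Xi$. For each $R\in\Gamma$, take a copy of the cluster of Step 2, with nodes $(R,j)$ and losses $L_j\circ R^{-1}$.

Let $\ell$ be least with $\lambda^{\ell-1}\ge n^{\tau+5}$, so that $\ell=O(\tau\log(1/h))$. For each $\xi\in\Xi$, take a relay whose nodes in pair $k$ have mass $\lambda^{\ell-k}n^{-2}$. Give its node $i$ the loss

$$\eta L_i(\theta)=\tfrac h2\|\theta\|^2-b_i\langle\xi,\theta\rangle .$$

Assumption 3 holds there because $h+\nu_+\le3/4$.

On relay states $(y_i\xi)_i$, the vector $b$ contributes $\sum_{t\le\tau}B^tb$ to the intra-cluster map. Here $B$ is the relay's intra-cluster mixing matrix minus $\operatorname{diag}(\nu_i+h)$. It is symmetric with spectrum in $(-1,1)$, so $\sum_{t\le\tau}B^t$ is invertible. Choose $b$ so that the contribution is $\chi\mathbf 1$.

Put $\omega=c_1\chi$ and $\alpha=c_2/\ell^2$. We choose $c_1$ small, then $c_2$ small relative to $c_1$, and then $c$ in (3) small relative to $c_2$. Implied constants below do not depend on these three choices. By (3),

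$$\ell^3\tau h=O(c\chi).\tag{11}$$

Define an inter-cluster matrix $A'$ with three kinds of links:

- the links of $A_0$ within each relay;
- node $(R,j)$ reads the tail of relay $R\xi$ with weight $(1-2h)P_{j\xi}$, for every $\xi$;
- the head of relay $Rv$ reads node $(R,0)$ with weight $\alpha/2$.

In links of the last two kinds, the reader has at most $n^{-2}$ times the mass of the node it reads. There are $O(h^{-2})$ such readers, so their back weights sum to $O(h^4)$. These links therefore contribute an off-diagonal part of Frobenius norm $O(h^2)$ to $\hat A'$. The rest of $\hat A'$ is at least $hI$. Hence $\hat A'$ is positive definite.

Set $A=(1-h)A'+h\tilde A$. After Step 1, the graph and the clusters are connected, the matrices have the supports required in Sec. III-A, and Assumptions 1–3 hold. Clearing denominators gives $N\le h^{-C\tau}$.

**Step 4: Reduction by symmetry.** The instance is invariant under $\Gamma$, acting simultaneously on nodes and on $\mathbb R^2$. So the unique minimizer of the total loss is $0$. Start all devices there.

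The state then stays invariant. Node $(R,j)$ holds $Rx_j$ for some $x_j\in\mathbb R^2$. The model at node $i$ of relay $\xi$ is fixed by the reflection that fixes $\xi$, so it equals $y_i\xi$ for a scalar $y_i$. From here on, $x$ and $y$ denote these coordinates.

If all models are $O(Z)$, an intra-cluster regime acts by

$$x\leftarrow\Psi(x),\qquad y\leftarrow\Phi y+\chi\mathbf 1+O(\tau hZ).\tag{12}$$

One inter-cluster step acts by

$$x\leftarrow y_1u+O(hZ),\qquad y\leftarrow A_0y+\alpha\,\iota\,\mathbf e_{2\ell}+O(hZ),\tag{13}$$

where $\iota=\langle v,x_0\rangle-y_{2\ell}$ and $\mathbf e_{2\ell}$ is the last coordinate vector. All errors are in $\|\cdot\|_\infty$.

**Step 5: Growth.** At the start of a cycle, put $z=\pi^Ty$ and $Z=z+1$. We prove by induction that

$$z\ge0,\qquad|y|\le\omega Z,\qquad\|x-zu\|_\infty\le3\omega Z.\tag{14}$$

This holds initially. Assume it at the start of some cycle. All models are then $O(Z)$ during that cycle. Since $V_i\ge1$, every $y_i$ starts within $\omega Z$ of $z$.

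By (10)–(12), after the intra-cluster regime every $y_i$ is within $\frac32\omega Z$ of $z+\chi$, and $\langle v,x_0\rangle=(1+\chi)z+O(\omega Z)$.

Let $\iota_t$ be the value of $\iota$ in inter-cluster step $t$. We claim that every $y_i$ stays within $2\omega Z$ of $z+\chi$, and that

$$\iota_0=\chi(z-1)+O(\omega Z),\qquad\iota_t=O(\omega Z)\quad(1\le t<\tau_r).$$

The estimate for $\iota_0$ is immediate. Given the estimate for $\iota_t$, step $t$ moves the entries of $y$ outside their previous range by at most $O((\alpha\chi+h)Z)\le\omega Z/(2\tau_r)$. The estimate for $\iota_{t+1}$ then follows from (13) and $u_0=(1-h)v$. This proves the claim.

Let primes denote values at the end of the cycle. Since $A_0\mathbf e_{2\ell}=\mathbf e_{2\ell}$,

$$y'=A_0^{\tau_r}\Phi y+\chi\mathbf 1+\alpha\big(\chi(z-1)+O(\omega Z)\big)\mathbf e_{2\ell}+O(\tau hZ).\tag{15}$$

Multiply by $\pi^T$. By Lemma 3, (11) and the order of our choices, the two error terms total at most $\frac12\alpha\pi_{2\ell}\chi Z$. As $\alpha\le1/4$,

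$$z'\ge\big(1+\tfrac12\alpha\pi_{2\ell}\chi\big)z+\tfrac\chi2.\tag{16}$$

Applying the seminorm to (15) gives, with $c'$ the constant of Lemma 3,

$$|y'|\le(1-c'/\ell)\,\omega Z+O(\ell\alpha\chi Z)+O(\ell^2\tau hZ)\le\omega Z .$$

The last inequality holds because the error terms are $O((c_2+c)\chi Z/\ell)$.

Finally, (15) gives $|z'-z-\chi|=O((\alpha\chi+\tau h)Z)$. With (13) and the claim, $\|x'-z'u\|_\infty\le3\omega Z$. Since $z'\ge z$, (14) holds for the next cycle. Thus (16) holds in every cycle, and $z$ grows exponentially. ∎

## Appendix F: Proof of Theorem 2

The lower bounds follow from Lemma 1 and Proposition 1.

For the upper bounds, apply Lemma 2 and Theorem 1 with $\epsilon=\epsilon_\tau$ and $h=\epsilon_\tau/\kappa$. The product $\epsilon_\tau\tau$ is bounded. We will take $\tau\asymp\log\kappa$, so that $(\tau\log(1/h))^4=O(\log^8\kappa)$. For large $\kappa$, both statements therefore apply once

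$$\frac{\kappa\chi_\tau}{\epsilon_\tau\log^8\kappa}\to\infty .$$

They then give $\epsilon_p^*(\kappa)\le\epsilon_\tau$.

If $\rho^p=w$, take the largest $\tau$ with $w^{3\tau}\ge\kappa^{-1/2}$. The condition holds, and $\epsilon_\tau\asymp1/\log\kappa$.

If $\rho^p>w$, then $\chi_\tau/\epsilon_\tau\asymp\rho^{p\tau}$. Take the largest $\tau$ with $\rho^{p\tau}\ge(\log\kappa)^9/\kappa$. The condition holds, and

$$\epsilon_\tau\asymp(w/\rho^p)^\tau=(\rho^{p\tau})^{\beta_p}\asymp\kappa^{-\beta_p}(\log\kappa)^{9\beta_p}.\qquad∎$$

## Appendix G: Proof of Theorem 3

The matrix $A$ is nonexpansive in the Euclidean norm, so it suffices to treat one cluster. Let $W$ be its mixing matrix and $x^q$ the stacked difference of two runs.

**Clusters with a common $\nu>0$.** Here $x^{q+1}=(W-\nu I-E_q)x^q+\nu x^0$, with $E_q$ block diagonal. The matrix $W-\nu I-E_q$ is at most $(1-\nu-h)I$. Its diagonal blocks are positive semidefinite. Its off-diagonal part has norm at most $\max_i(1-w_i)\le1-\nu-h$. So its norm is at most $1-\nu-h$, and $\|x^q\|\le(1-h)\|x^0\|$ for $q\ge1$.

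**Clusters with $\nu=0$.** Put $g_i^t=E_{i,t}x_i^t$, $m_i^q=\sum_{t\le q}\rho_i^{q-t}g_i^t$ and $d^q=x^{q+1}-x^q$. Then $(I-W)x^q=-(d^q+m^q)$. Since $0\preceq I-W\preceq I$, we have $\langle x^q,(I-W)x^q\rangle\ge\|d^q+m^q\|^2$. Hence

$$\begin{aligned}\|x^{q+1}\|^2-\|x^q\|^2&\le\|d^q\|^2-2\|d^q+m^q\|^2-2\langle x^q,m^q\rangle\\&\le-\tfrac12\|d^q\|^2+6\|m^q\|^2-2\langle x^q,m^q\rangle.\end{aligned}\tag{17}$$

Fix a device $i$. Put $\epsilon_i=\eta\gamma_i$ and

$$P_i^t=\langle x_i^t,g_i^t\rangle\ge\|g_i^t\|^2/\epsilon_i,\qquad Q_i=\sum_{t\le q<\tau_a}\rho_i^{q-t}P_i^t .$$

By Cauchy–Schwarz,

$$\sum_q\|m_i^q\|^2\le\frac{\epsilon_iQ_i}{1-\rho_i}\le\frac{Q_i}8 .$$

Next, $2\langle x_i^q,g_i^t\rangle\ge P_i^t-\epsilon_i\|x_i^q-x_i^t\|^2$. For each lag $l$, we have $\sum_t\|x_i^{t+l}-x_i^t\|^2\le l^2\sum_t\|d_i^t\|^2$. Also $\sum_ll^2\rho_i^l\le2/(1-\rho_i)^3$. Therefore

$$2\sum_q\langle x_i^q,m_i^q\rangle\ge Q_i-\tfrac14\sum_q\|d_i^q\|^2 .$$

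Summing (17) over $q<\tau_a$ and using $Q_i\ge P_i^0\ge h\|x_i^0\|^2$, we obtain

$$\|x^{\tau_a}\|^2\le\|x^0\|^2-\tfrac14\sum_iQ_i\le(1-h/4)\|x^0\|^2 .\qquad∎$$
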